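# Asymptotic expansion of the central path under a second-order state constraint: state, costate and junction points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the logarithmic penalty for a smooth nonlinear optimal control problem with free final state and a single state constraint of order two. We work near a regular solution, with finitely many nondegenerate junction points, strict complementarity and a second-order sufficient condition. Away from the junction points, the control, state and costate vary by an explicit multiple of $\varepsilon\log(1/\varepsilon)$, up to $O(\varepsilon)$. The ends of the boundary arcs move much more, by order $\sqrt{\varepsilon\log(1/\varepsilon)}$. We compute three terms of this displacement, one of which contains an iterated logarithm, as well as the principal part of the control error, uniformly in time. We deduce that, if there is a boundary arc, the least number of straight steps needed to follow the central slacks within a fixed, sufficiently large factor is of order $\log^2(1/\varepsilon)$.

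**Key-words:** Optimal control, logarithmic penalty, second-order state constraint, junction points, boundary layer, path-following.

## 1 Introduction

This paper describes how the solution of a state-constrained control problem is displaced when the constraint is replaced with a logarithmic penalty. The problem is

$$\operatorname*{Min}_u\ J(u):=\int_0^T\ell(y,u)\,dt+\Phi(y(T));\qquad \dot y=f(y,u),\quad y(0)=y^0,\quad g(y(t))\ge0\ \text{ on }[0,T],\tag{1}$$

where $y(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, the function $g$ is scalar, and the data are $C^\infty$. The constraint is assumed to be of *order two*: the control first appears in the second time derivative of $g(y(t))$. The typical instance is a constraint on the position of a mechanical system driven by forces. For $\varepsilon>0$, the penalized problem is

$$\operatorname*{Min}_u\ J(u)-\varepsilon\int_0^T\log g(y(t))\,dt;\qquad \dot y=f(y,u),\quad y(0)=y^0.\tag{2}$$

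Its solutions $u_\varepsilon$ form the *central path*.

Near a regular solution of a finite-dimensional program, the central path is a smooth function of $\varepsilon$ up to $\varepsilon=0$. This fact underlies the fast local convergence of interior-point methods [7]. For control constraints, convergence of the path was studied by Bonnans and Guilbaud [4] and Weiser [14]. Alvarez, Bonnans and Laurent-Varin [3] showed on a scalar example that the costate and the junction point vary like $\varepsilon\log\varepsilon$. They asked for general results of this type, with a view to update rules for $\varepsilon$ and complexity estimates. Alvarez, Bolte, Bonnans and Silva [2] then obtained first-order expansions for linear-quadratic problems with nonnegative controls.

State constraints are harder because their multipliers are measures. Schiela [12] proved an $O(\sqrt\varepsilon)$ error estimate for strongly convex problems, and Malisani [11] proved convergence of subsequences, without rates, for nonlinear ones. We know of no earlier expansion in the presence of a boundary arc of order two.

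We give such an expansion under the regularity conditions (A1)–(A4) below, which are of the kind used in the sensitivity analysis of (1) in [5, 9, 10]. The $\varepsilon\log\varepsilon$ law of [3] persists away from the junctions, but fails for the ends of the boundary arcs. There the penalized trajectory almost touches the constraint at a time $\tau_\varepsilon$ outside the arc, whose distance to the true junction $\tau$ satisfies

$$(\tau_\varepsilon-\tau)^2=c_1\,\varepsilon\left[\log\tfrac1\varepsilon-3\log\log\tfrac1\varepsilon+c_2+o(1)\right]$$

with explicit constants. This distance exceeds the width of the peak of the multiplier by a factor of order $\log(1/\varepsilon)$. As a result, a straight step that keeps the slack within a fixed factor of the central slacks can reduce $\varepsilon$ only by a relative amount $O(1/\log(1/\varepsilon))$.

The main tool is an almost conserved energy, which carries information from the interior of a boundary arc across the junction layer. Section 2 states the expansion and Sections 3–5 prove it. Section 6 treats the update of $\varepsilon$, and Section 7 gives an example.

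## 2 A general expansion theorem

Set $\mathcal G(u):=g(y_u(\cdot))$, where $y_u$ is the state associated with $u$. By hypothesis $g^{(1)}(y):=g'(y)f(y,u)$ does not depend on $u$. Let $g^{(2)}(y,u):=(g^{(1)})'(y)f(y,u)$.

Let $\bar u$ be a continuous feasible control, with state $\bar y$ and slack $\bar G:=\mathcal G(\bar u)$. Let $\bar\eta$ be a Lagrange multiplier, that is, a nonnegative measure carried by the *contact set* $\{\bar G=0\}$ such that $J'(\bar u)=\mathcal G'(\bar u)^*\bar\eta$. A *stationary point* of (2) is a bounded control $u_\varepsilon$ such that $G_\varepsilon:=\mathcal G(u_\varepsilon)$ is positive on $[0,T]$ and

$$J'(u_\varepsilon)=\mathcal G'(u_\varepsilon)^*\eta_\varepsilon,\qquad \eta_\varepsilon:=\lambda_\varepsilon\,dt,\qquad\lambda_\varepsilon:=\varepsilon/G_\varepsilon .$$

We use the classical device of integrating the multiplier [6, 8, 9]. Given $\eta$, set $\sigma(t):=\int_{(t,T]}(t'-t)\,d\eta(t')$, so that $\ddot\sigma=\eta$. Up to a term independent of $u$, we have $\int\mathcal G(u)\,d\eta=\int\sigma g^{(2)}(y_u,u)\,dt$. With

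$$K(y,u,q,\sigma):=\ell(y,u)+q^\top f(y,u)-\sigma g^{(2)}(y,u),$$

the relation $J'(u)=\mathcal G'(u)^*\eta$ therefore reads

$$\dot y=f,\qquad \dot q=-K_y,\qquad K_u=0,\qquad y(0)=y^0,\qquad q(T)=\nabla\Phi(y(T)).\tag{3}$$

The usual costate is

$$p=q-\sigma\nabla g^{(1)}(y)+\dot\sigma\nabla g(y),\tag{4}$$

and $K_{uu}$ coincides with the Hessian in $u$ of the usual Hamiltonian $\ell+p^\top f$. We write $x=(y,q)$. Bars and the index $\varepsilon$ distinguish the solutions of (3) attached to $\bar u$ and to $u_\varepsilon$.

**(A1)** Along the reference solution, for all $t\in[0,T]$, $K_{uu}$ is positive definite and $g^{(2)}_u\ne0$.

**(A2)** The contact set is a finite union of disjoint closed intervals contained in $(0,T)$.

Those of positive length are the *boundary arcs*, and the others are *touch points*. The components of the complement in $[0,T]$ are the *free arcs*. Let $\mathcal T_a$ be the set of entry and exit points of the boundary arcs, and let $\mathcal T$ consist of $\mathcal T_a$ and the touch points.

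By (A1), near each point of the reference solution the equation $K_u=0$ defines a smooth function $u=U(x,\sigma)$. Substituting it, we obtain equations of the form

$$\dot x=X(x,\sigma),\qquad \ddot G=\Gamma(x,\sigma).$$

Unless otherwise stated, derivatives of these maps are evaluated along the reference solution. We have

$$U_\sigma=K_{uu}^{-1}(g_u^{(2)})^\top,\qquad \alpha(t):=\Gamma_\sigma=g_u^{(2)}K_{uu}^{-1}(g_u^{(2)})^\top>0.\tag{5}$$

Near a boundary arc, $\Gamma(x,\sigma)=0$ thus defines a smooth function $\sigma=S(x)$. The function $\bar\sigma$ equals $S(\bar x)$ on boundary arcs and is affine on free arcs. Hence the reference solution is smooth on the closure of each arc, and

$$\bar\eta=\bar\lambda\,dt+\sum_{\tau\in\mathcal T}\nu_\tau\delta_\tau,$$

where $\bar\lambda$ is smooth on each closed boundary arc and zero elsewhere.

**(A3)** $\bar\lambda>0$ on the closed boundary arcs, $\nu_\tau>0$ for all $\tau\in\mathcal T$, and $\ddot{\bar G}>0$ at the touch points.

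**(A4)** The Hessian $Q$ at $\bar u$ of $u\mapsto J(u)-\int\mathcal G(u)\,d\bar\eta$ satisfies $Q(\omega)>0$ for every nonzero $\omega\in L^2$ such that $\mathcal G'(\bar u)\omega$ vanishes on the contact set.

For $\tau\in\mathcal T_a$, set $\alpha_\tau:=\alpha(\tau)$ and $\lambda_\tau:=\bar\lambda(\tau)$. The third derivative of $\bar G$ jumps by $\alpha_\tau\nu_\tau$ at $\tau$. On the free side, therefore,

$$\bar G(t)=\tfrac16\alpha_\tau\nu_\tau|t-\tau|^3+O(|t-\tau|^4).\tag{6}$$

The coefficient of $\varepsilon\log(1/\varepsilon)$ is given by a linear problem. Its unknowns $x_1=(y_1,q_1)$ and $\sigma_1$ are smooth on the closure of each arc. We set $\gamma_1:=g'(\bar y)y_1$ and denote jumps by brackets:

$$\left\{\begin{array}{l}
\dot x_1=X_xx_1+X_\sigma\sigma_1\ \text{ off }\mathcal T,\qquad y_1(0)=0,\qquad q_1(T)=\nabla^2\Phi(\bar y(T))\,y_1(T);\\[2pt]
\sigma_1\text{ is affine on each free arc and zero on the last one};\\[2pt]
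\gamma_1=0\text{ on the contact set};\\[2pt]
[x_1]=X_\sigma/(\alpha_\tau\nu_\tau)\ \text{ at each }\tau\in\mathcal T_a;\\[2pt]
[x_1]=0\ \text{ and }\ [\sigma_1]=\nu_\tau\dot\gamma_1(\tau)/\ddot{\bar G}(\tau)\ \text{ at each touch point }\tau.
\end{array}\right.\tag{7}$$

From now on,

$$L:=\log(1/\varepsilon),\qquad d:=\sqrt{\varepsilon L},\qquad h:=\varepsilon^{3/8},\qquad \rho:=\varepsilon^{1/4},$$

so that $d\ll h\ll\rho$. The letters $c,C$ denote positive constants independent of $\varepsilon$, and $\asymp$ means equality up to such constants.

**Theorem 1.** *Assume (A1)–(A4). Then (7) has a unique solution, and for small $\varepsilon$ problem (2) has local minimizers which are stationary points and converge uniformly to $\bar u$. Every family of stationary points converging uniformly to $\bar u$ has the following properties.*

*(i) Uniformly on compact subsets of $[0,T]\setminus\mathcal T$,*

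$$(x_\varepsilon,\sigma_\varepsilon,\dot\sigma_\varepsilon)=(\bar x,\bar\sigma,\dot{\bar\sigma})+\varepsilon L\,(x_1,\sigma_1,\dot\sigma_1)+O(\varepsilon).\tag{8}$$

*The control $U(x_\varepsilon,\sigma_\varepsilon)$ and the costate (4) inherit expansions of the same form. Near a touch point $\tau$, the slack $G_\varepsilon$ is minimal at*

$$\tau_\varepsilon=\tau-\varepsilon L\,\dot\gamma_1(\tau)/\ddot{\bar G}(\tau)+O(\varepsilon).\tag{9}$$

*(ii) Let $\tau$ be an entry (resp. exit) point, and let $\tau_\varepsilon$ be the first (resp. last) zero of $\dot G_\varepsilon$ in a small fixed neighborhood of $\tau$. Then $\tau_\varepsilon$ exists, lies outside the boundary arc, and*

$$\alpha_\tau\nu_\tau^2(\tau_\varepsilon-\tau)^2=\varepsilon\left[L-3\log L+2\log\frac{2\nu_\tau^2\sqrt{\alpha_\tau}}{9\lambda_\tau}-2+o(1)\right].\tag{10}$$

*With $b_\varepsilon:=2\pi\sqrt{\varepsilon/L}\,/(\nu_\tau\sqrt{\alpha_\tau})$ we have, locally uniformly in $z\in\mathbb R$,*

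$$b_\varepsilon\,\lambda_\varepsilon(\tau_\varepsilon+b_\varepsilon z)\longrightarrow\frac{\nu_\tau}{\pi(1+z^2)}.\tag{11}$$

*(iii) For $\tau\in\mathcal T_a$ let $\mathbf n_\tau:=U_\sigma(\tau)/\sqrt{\alpha_\tau}$ and*

$$P_\tau(r):=\begin{cases}\left[d+\nu_\tau\sqrt{\alpha_\tau}\,r\right]_+&\text{if }r\le0,\\[2pt] \min\left\{d,\ 2\sqrt{\varepsilon\,[\log(\rho/r)]_+}\right\}&\text{if }r>0.\end{cases}$$

*Then, uniformly on $[0,T]$, with the sign $+$ at entry points and $-$ at exit points,*

$$u_\varepsilon(t)=\bar u(t)+\sum_{\tau\in\mathcal T_a}P_\tau(\pm(t-\tau))\,\mathbf n_\tau+O(\sqrt\varepsilon\log L).\tag{12}$$

**Remark.** The vector $\mathbf n_\tau$ has length one in the metric $K_{uu}$. If there is a boundary arc, the maximal control error in this metric is therefore equivalent to $\sqrt{\varepsilon\log(1/\varepsilon)}$, whatever the data. Also, because of the term $\log L$ in (10), $\tau_\varepsilon$ has no expansion beyond the leading term in the scale $\varepsilon^aL^b$.

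## 3 Existence and first estimates

We begin with three consequences of the assumptions.

First, $Q$ is the sum of the coercive form $\int\omega^\top K_{uu}\omega\,dt$ and a weakly continuous one, and the support of $\bar\eta$ is the whole contact set. Arguing by contradiction with a normalized weakly convergent sequence, we get from (A4)

$$Q(\omega)\ge c\|\omega\|_2^2-C\Big(\int|\mathcal G'(\bar u)\omega|\,d\bar\eta\Big)^2\qquad\text{for all }\omega\in L^2.\tag{13}$$

Second, since $g_u^{(2)}\neq0$, the equation $K_u=0$ expresses $\sigma$ as an affine function of $q$, with coefficients smooth in $(y,u)$. Inserting this into the equation for $q$ shows that $u$ determines $(q,\sigma)$. By Gronwall's lemma, any solution of (3) with $u$ uniformly close to $\bar u$ satisfies

$$\|x-\bar x\|_\infty\le C\|u-\bar u\|_1,\qquad|\sigma-\bar\sigma|\le C\big(|u-\bar u|+\|u-\bar u\|_1\big)\ \text{ a.e.}\tag{14}$$

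Third, the second time derivative of $\mathcal G'(\bar u)\omega$ is $g^{(2)}_yz+g^{(2)}_u\omega$, where $z$ is the linearized state. Choosing $\omega$ in feedback form, we can make it equal to any prescribed bounded function.

**Lemma 2.** *For small $\varepsilon$, problem (2) has local minimizers in $L^\infty$ which are stationary points and converge uniformly to $\bar u$.*

*Proof.* Fix a small $\delta>0$. For feasible $u=\bar u+\omega$ with $\|\omega\|_\infty\le\delta$,

$$J(u)-J(\bar u)=\tfrac12Q(\omega)+\int\mathcal G(u)\,d\bar\eta+O(\delta\|\omega\|_2^2),$$

and $\mathcal G'(\bar u)\omega=\mathcal G(u)+O(\|\omega\|_2^2)$ on the contact set. Hence (13) gives the growth estimate $J(u)\ge J(\bar u)+c\|\omega\|_2^2$.

Consider relaxed controls $\mathfrak u$, that is, measurable families of probability measures on the balls $\overline B(\bar u(t),\delta)$. They form a weak-$*$ compact convex set in which ordinary controls are dense, and the state and cost depend continuously on them [13, Chapter IV].

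Moving from $\bar u$ in a direction $\omega$ with $\mathcal G'(\bar u)\omega=t^2$, we find a control $\tilde u$ with values in these balls such that $\mathcal G(\tilde u)\ge2c\delta$. Along the mixture $\mathfrak u_\theta=(1-\theta)\mathfrak u+\theta\delta_{\tilde u}$, the second derivative of $\mathcal G$ in $\theta$ is $O(\delta^2)$. Thus, for $\delta$ small,

$$\mathcal G(\mathfrak u_\theta)\ge(1-\theta)\mathcal G(\mathfrak u)+c\delta\theta,\qquad0\le\theta\le1.\tag{15}$$

By (15) and density, the growth estimate extends to feasible relaxed controls.

By Fatou's lemma the penalized cost has a relaxed minimizer $\mathfrak u^\varepsilon$. Let $G$ be its slack. Comparing it with $\mathfrak u^\varepsilon_\theta$ gives $\varepsilon\int\log(1-\theta+c\delta\theta/G)\,dt\le C\theta$. Dividing by $\theta$ and letting $\theta\downarrow0$, we obtain $\int\varepsilon/G\,dt\le C$. As $G$ is Lipschitz, it is positive everywhere.

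The first-order condition now says that $\mathfrak u^\varepsilon_t$ is carried by the minimizers of $K(y,\cdot,q,\sigma)$ on the ball. Here $\sigma$ is associated with $(\varepsilon/G)\,dt$, and $q$ solves the averaged adjoint equation. Both are Lipschitz, uniformly in $\varepsilon$.

By (15) applied to $\bar u$, we have $\limsup J(\mathfrak u^\varepsilon)\le J(\bar u)$. The growth estimate then forces $\mathfrak u^\varepsilon\to\bar u$. Any uniform cluster point of $(q,\sigma)$ solves (3) with $u=\bar u$, and so equals $(\bar q,\bar\sigma)$. By (A1), for small $\varepsilon$ the function $K(y,\cdot,q,\sigma)$ is strongly convex on the ball, and its minimizer tends uniformly to the center. Hence $\mathfrak u^\varepsilon$ is an ordinary control with the required properties. ■

In the sequel, $u_\varepsilon$ is any family of stationary points converging uniformly to $\bar u$. We write $G=G_\varepsilon$ and

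$$\xi:=x_\varepsilon-\bar x,\qquad s:=\sigma_\varepsilon-\bar\sigma,\qquad v:=G-\bar G,\qquad\psi(R):=R-1-\log R.$$

By (14), $\xi$ and $s$ tend uniformly to zero. The function $\sigma_\varepsilon$ is convex, with $\ddot\sigma_\varepsilon=O(\varepsilon)$ near $0$ and $T$. It is therefore Lipschitz uniformly in $\varepsilon$, and the mass of $\eta_\varepsilon$ is bounded.

**Lemma 3.** *We have*

$$\|\xi\|_\infty+\|s\|_2+\|\ddot v\|_2=O(\varepsilon^{5/8}),\qquad\|s\|_\infty+\|\ddot v\|_\infty=O(\varepsilon^{5/12}).\tag{16}$$

*On the union $\mathcal B$ of the boundary arcs, set $R:=\bar\lambda G/\varepsilon$. Then, on $\mathcal B$ and for every compact subset $I$ of its interior,*

$$G=O(\varepsilon),\qquad\dot G=O(\varepsilon^{3/4}),\qquad\int_{\mathcal B}|R-1|\,dt=O(\varepsilon^{1/8}),\qquad\int_I\psi(R)\,dt=O(\varepsilon^{1/4}).\tag{17}$$

*Proof.* Let $\omega=u_\varepsilon-\bar u$ and $\Delta=\|\omega\|_2$. Subtract the two stationarity relations and apply the result to $\omega$. The second time derivative of $\mathcal G'(u_\varepsilon)\omega$ differs from $\ddot v$ by $O(\Delta^2)$ in $L^1$, and $\|s\|_\infty\to0$. Therefore

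$$Q(\omega)+o(\Delta^2)=\int_0^T s\ddot v\,dt=\int_{[0,T]\setminus\mathcal B}\frac{\varepsilon v}G\,dt+\varepsilon\int_{\mathcal B}(1-R)\,dt-\sum_{\tau\in\mathcal T}\nu_\tau G(\tau).$$

On the free arcs $v/G\le\min\{1,v/\bar G\}$. If $\tau$ is the point of $\mathcal T$ nearest to $t$, then $\bar G(t)\ge c|t-\tau|^3$ and $v(t)\le G(\tau)+C\Delta|t-\tau|$. Splitting at $|t-\tau|=\rho$, we bound the first integral on the right by

$$C\Big(\varepsilon^{5/4}+\varepsilon^{1/2}\sum_\tau G(\tau)+\varepsilon^{3/4}\Delta\Big).$$

Take a cutoff $0\le\zeta\le1$ supported in the interior of $\mathcal B$, equal to one at distance at least $\rho$ from $\mathcal T_a$, with $\|\zeta/\bar\lambda\|_{H^2}\le C\rho^{-3/2}$. Since $\ddot s=\bar\lambda(1/R-1)$ inside $\mathcal B$, two integrations by parts and (14) give $\varepsilon\int\zeta(1/R-1)\,dt=O(\varepsilon^{5/8}\Delta)$. Introduce the nonnegative quantity

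$$N:=\sum_\tau\nu_\tau G(\tau)+\varepsilon\int_{\mathcal B}\big[\zeta\,(R+1/R-2)+(1-\zeta)R\big]\,dt.$$

We have shown that

$$Q(\omega)+N/2\le C(\varepsilon^{5/4}+\varepsilon^{5/8}\Delta)+o(\Delta^2).$$

The integral $\int G\,d\bar\eta$ tends to zero and is at most $C(N+\varepsilon)$, so its square is $o(N)+O(\varepsilon^2)$. Thus (13) yields $\Delta^2+N=O(\varepsilon^{5/4})$.

With (14), this proves the first part of (16). The second follows from $\|s\|_\infty\le C\|s\|_2^{2/3}$, which holds because $s$ is uniformly Lipschitz, and from $\ddot v=O(|s|+|\xi|)$.

On any subinterval of $\mathcal B$ of length $\rho$, we now have $\|G\|_1=O(\rho^5)$ and $\|\ddot G\|_2=O(\rho^{5/2})$. By interpolation, $G=O(\rho^4)$ and $\dot G=O(\rho^3)$. In particular $R$ is bounded. The last two estimates follow from the bound on $N$, since $\psi(R)\le R+1/R-2=(R-1)^2/R$. ■

On each free arc we fix a base point $t_0$, namely $T$ for the last arc and the midpoint for the others. Let $\hat s$ be the tangent to $s$ at $t_0$. On that arc,

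$$s=\hat s+\tilde s,\qquad\tilde s(t)=\int_{t_0}^t(t-t')\lambda_\varepsilon(t')\,dt'.\tag{18}$$

Since $\ddot s=O(\varepsilon)$ near $t_0$, (16) shows that the coefficients of $\hat s$ are $O(\varepsilon^{5/8})$. On the last arc $\hat s=0$.

## 4 The junction layers

Fix a boundary arc $[\tau,\tau']$ and a small $\delta>0$. We treat the entry point and write $\alpha,\nu,\lambda$ for $\alpha_\tau,\nu_\tau,\lambda_\tau$. The exit point is handled by reversing time in the same arguments.

### 4.1 An almost conserved energy

For a function $\varphi(x)$ set $D\varphi(x):=\varphi'(x)X(x,S(x))$. On $[\tau-\delta,\tau'+\delta]$ define

$$w:=\sigma_\varepsilon-S(x_\varepsilon),\qquad\mu:=\dot\sigma_\varepsilon-DS(x_\varepsilon),\qquad\Lambda:=D^2S(x_\varepsilon),$$

and $A:=\int_0^1\Gamma_\sigma(x_\varepsilon,S(x_\varepsilon)+\theta w)\,d\theta$. Since $\frac d{dt}\varphi(x_\varepsilon)=D\varphi(x_\varepsilon)+O(|w|)$, we get

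$$\ddot G=Aw,\qquad\dot w=\mu+O(|w|),\qquad\dot\mu=\varepsilon/G-\Lambda+O(|w|).\tag{19}$$

The functions $w,A,\Lambda$ are uniformly Lipschitz, and $A,\Lambda\ge c$. On the arc, $\Lambda=\bar\lambda+O(\varepsilon^{5/8})$. Near $\tau$, $A=\alpha+O(|t-\tau|+\varepsilon^{5/12})$. As $S(x_\varepsilon)$ has a bounded second time derivative,

$$\ddot w=\varepsilon/G+O(1),\qquad w=\bar w+s+O(\varepsilon^{5/8}).\tag{20}$$

Here $\bar w:=\bar\sigma-S(\bar x)$ vanishes on the arc and equals $\nu(\tau-t)+O((\tau-t)^2)$ before it.

In particular $\ddot w\ge-C$ and $\|w\|_{L^2(\tau,\tau')}=O(\rho^{5/2})$. For fixed $\theta>0$, every subinterval of the arc of length $\theta\rho$ thus contains a point where $w=O(\rho^2)$ and, by the mean value theorem, a point where $\dot w=O(\rho)$. Since $\dot w+Ct$ is nondecreasing,

$$\dot w\le C\rho\quad\text{and}\quad w\ge-C\rho^2\qquad\text{on }[\tau-\rho,\tau+2\rho],\tag{21}$$

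and, with constants depending on $\theta$,

$$\dot w=O(\rho),\qquad w=O(\rho^2),\qquad G\asymp\varepsilon\qquad\text{on }[\tau+\theta\rho,\tau'-\theta\rho].\tag{22}$$

To justify the lower bound on $G$, note that by (20) the integral of $\varepsilon/G$ over $[t,t+\theta\rho/2]$ is $O(\rho)$. Since $\dot G=O(\rho^3)$, this integral is at least $c\rho\log(1+c\varepsilon/G(t))$.

**Lemma 4.** *Uniformly on $[\tau-3h,\tau']$,*

$$E:=\dot G\mu-\tfrac12Aw^2+\varepsilon\,\psi(\Lambda G/\varepsilon)=O(\varepsilon^{9/8}).\tag{23}$$

*Proof.* When we differentiate $E$ using (19), the principal terms cancel and leave

$$\dot E=O\big(w^2+|\dot G||w|+|\Lambda G-\varepsilon|\big).$$

On $[\tau-3h,\tau]$ we have $w=O(h)$, so the bounds $G=O(\varepsilon)$ and $\dot G=O(\varepsilon^{3/4})$ extend to this interval. By Lemma 3 and $h^3=\varepsilon^{9/8}$, the oscillation of $E$ is $O(\varepsilon^{9/8})$.

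Let $\chi$ be a fixed smooth probability density supported in $(\tau,\tau')$. Then

$$\int\chi\dot G\mu\,dt=-\int(\dot\chi\dot G+\chi Aw)w\,dt+O\Big(\int\chi|\dot G||w|\,dt\Big)=O(\varepsilon^{5/4}).$$

By Lemma 3, the other two terms of $\int\chi E\,dt$ are also $O(\varepsilon^{5/4})$. ■

**Lemma 5.** *On compact subsets of $(\tau,\tau')$, the functions $G,\dot G,w,\mu$ are $O(\varepsilon)$.*

*Proof.* Let $\beta:=1/D^2S$ and, with $\beta,D\beta,D^2\beta$ evaluated at $x_\varepsilon$, set

$$Z:=\big(\rho^{-3}(G-\varepsilon\beta),\ \rho^{-2}(\dot G-\varepsilon D\beta),\ \rho^{-1}(w-\varepsilon D^2\beta/A),\ \mu\big).$$

On compact subsets, (17) and (22) show that $Z$ is bounded and $B:=\varepsilon\Lambda/G\asymp1$. In the variable $z=t/\rho$, system (19) gives

$$dZ/dz=(Z_2,\ AZ_3,\ Z_4,\ -BZ_1)+O(\varepsilon+\rho|Z|).$$

For a small fixed $\kappa>0$, the form $V:=Z_2Z_3-Z_1Z_4+\kappa(Z_1Z_2+Z_3Z_4)$ satisfies $dV/dz\ge c|Z|^2-C\varepsilon^2$.

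Multiply by $e^{-\kappa'|z-z_0|}$, with $\kappa'>0$ small, and integrate by parts over $|z-z_0|\le c/\rho$. The boundary terms are exponentially small, so $\int e^{-\kappa'|z-z_0|}|Z|^2dz=O(\varepsilon^2)$. Since $|dZ/dz|\le C(|Z|+\varepsilon)$, we conclude that $Z(z_0)=O(\varepsilon)$. ■

### 4.2 Proof of Theorem 1(ii)

*Step 1: location of the minimum.* We have $w-\bar w=o(h)$ and $\ddot w\ge-C$. Comparing derivatives with difference quotients gives

$$\dot w=-\nu+o(1)\ \text{ on }[\tau-3h,\tau-h/2],\qquad\dot w=o(1)\ \text{ on }[\tau+h/2,\tau+3h].$$

By (20), $\eta_\varepsilon$ gives mass $\nu+o(1)$ to $[\tau-h/2,\tau+h/2]$, and mass $o(1)$ to the two adjacent intervals of length $h/2$. The central interval therefore contains a point where $G\le C\varepsilon h$, and each adjacent one contains a point where $G/(\varepsilon h)\to\infty$.

Let $\tau_\varepsilon$ minimize $G$ between these last two points, and set

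$$a:=G(\tau_\varepsilon)\le C\varepsilon h,\qquad W:=\ddot G(\tau_\varepsilon)\ge0.$$

We have $\dot G(\tau_\varepsilon)=0$. Since $G\le a+C(t-\tau_\varepsilon)^2$ and $\eta_\varepsilon$ has bounded mass, $a\ge c\varepsilon^2$. Evaluating (23) at $\tau_\varepsilon$ yields

$$W^2=2\alpha\varepsilon\Big[\log\frac\varepsilon{\lambda a}-1+o(1)\Big],\qquad\text{hence}\quad W\asymp d.\tag{24}$$

By (21) and $\rho h=o(d)$, we have $w\ge cd$ on $[\tau-3h,\tau_\varepsilon]$. By (20), $w\asymp\tau-t$ on $[\tau-\delta,\tau-h]$. Thus $\ddot G\ge cd$ on $[\tau-\delta,\tau_\varepsilon]$, and $\tau_\varepsilon$ is the first zero of $\dot G$. Moreover, for fixed $\theta>0$, the mass of $[\tau-\delta,\tau_\varepsilon-\theta d]$ is $O(\varepsilon/d^2)=o(1)$. Therefore

$$\dot w=-\nu+o(1)\qquad\text{on }[\tau-3h,\tau_\varepsilon-\theta d].\tag{25}$$

*Step 2: the whole atom forms at $\tau_\varepsilon$.* Up to time $\tau+h/2$ we have $G\ge a$, hence $\ddot w\le2\varepsilon/a$. Starting from $\tau_\varepsilon-d$, the inequality $\dot w\le-\nu/2$ thus persists for a time at least $ca/\varepsilon$. But $w$ starts at $O(d)$ and stays above $-C\sqrt\varepsilon$, by (21). Hence $a=O(\varepsilon d)$, and

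$$b:=\sqrt{2a/W}=o(d).$$

Fix $0<\theta<1$ and $M>2$. We have $w\ge cd$ on $[\tau_\varepsilon,\tau_\varepsilon+cd]$ and $w\ge-C\sqrt\varepsilon=-o(d)$ afterwards. So $G/d^3$ is bounded below on $[\tau_\varepsilon+\theta d,\tau_\varepsilon+Md]$, and the oscillation of $\dot w$ on this interval is $o(1)$. By (21), the mean of $\dot w$ there lies between $-C/M$ and $C\rho$. Since $M$ is arbitrary, $\dot w(\tau_\varepsilon+\theta d)=o(1)$.

Together with (25), this shows that the mass of $[\tau_\varepsilon-\theta d,\tau_\varepsilon+\theta d]$ tends to $\nu$. On this interval

$$G=\tfrac12W\big(b^2+(t-\tau_\varepsilon)^2\big)(1+O(\theta)),$$

so the same mass equals $\frac{2\pi\varepsilon}{Wb}(1+O(\theta)+o(1))$. As $\theta$ is arbitrary,

$$b\sim\frac{2\pi\varepsilon}{\nu W},\qquad a\sim\frac{2\pi^2\varepsilon^2}{\nu^2W}.\tag{26}$$

Insert this into (24) and set $Y:=W^2/(\alpha\varepsilon)$. Then $Y-\log Y=L+2\log\frac{\nu^2\sqrt\alpha}{2\pi^2\lambda}-2+o(1)$ with $Y\asymp L$, whence

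$$Y=L+\log L+2\log\frac{\nu^2\sqrt\alpha}{2\pi^2\lambda}-2+o(1).\tag{27}$$

In particular $b\sim b_\varepsilon$, and (11) follows.

*Step 3: matching with the free arc.* Let $t_-:=\tau-2h$. By Step 1, $G\ge c(\tau-t)^3$ on $[\tau-\delta,t_-]$. Hence (18) gives $s=O(\varepsilon/h)$ and $\dot s=O(\varepsilon/h^2)$ there, where $\varepsilon/h=\varepsilon^{5/8}$. Consequently

$$w(t_-)=2\nu h+O(\varepsilon/h),\qquad\dot w(t_-)=-\nu+O(\varepsilon/h^2),\qquad\mu(t_-)=-\nu+O(\varepsilon/h^2).\tag{28}$$

For $0\le r\le r_0:=\tau_\varepsilon-t_-$, integration of (20) gives

$$w(\tau_\varepsilon-r)=w(\tau_\varepsilon)+\nu r-I(r)+O(\varepsilon^{5/8}),\qquad I(r):=\int_0^r\eta_\varepsilon([t_-,\tau_\varepsilon-r'])\,dr'.\tag{29}$$

Taking $r=r_0$ and using (28), we find

$$\nu(\tau-\tau_\varepsilon)=w(\tau_\varepsilon)-I(r_0)+O(\varepsilon^{5/8}),\qquad I(r_0)=\int_0^{r_0}\frac{\varepsilon r\,dr}{G(\tau_\varepsilon-r)}.\tag{30}$$

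By Step 1, $G(\tau_\varepsilon-r)\ge c(a+r^2d+r^3)$. Since $d/b\asymp L$, it follows that

$$0\le I(r)\le I(r_0)=O\big((\varepsilon/d)\log L\big).$$

Returning to (29) and integrating twice, we obtain the sharper formula

$$G(\tau_\varepsilon-r)=\big(a+\tfrac12Wr^2+\tfrac16\alpha\nu r^3\big)\big(1+O(L^{-1}\log L)\big).\tag{31}$$

Put $r_1:=3W/(\alpha\nu)$, so that $b\ll r_1\ll r_0$ and $r_1/b\sim3Y/(2\pi)$. Splitting the integral at $\sqrt{br_1}$ shows that

$$\int_0^{r_0}\frac{r\,dr}{b^2+r^2+r^3/r_1}=\log\frac{r_1}b+o(1).$$

Thus $I(r_0)=\frac{2\varepsilon}W\big[\log\frac{3Y}{2\pi}+o(1)\big]$, and (30) becomes

$$\alpha\nu(\tau-\tau_\varepsilon)=W-\frac{2\alpha\varepsilon}W\Big[\log\frac{3Y}{2\pi}+o(1)\Big].$$

The right-hand side is positive. Squaring gives

$$\alpha\nu^2(\tau-\tau_\varepsilon)^2=\varepsilon\Big[Y-4\log\frac{3Y}{2\pi}+o(1)\Big],$$

and (10) follows from (27). ■

### 4.3 The layer inside the boundary arc

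**Lemma 6.** *Let $k(r):=\log(\rho/r)$. Uniformly for $\sqrt\varepsilon\le r\le\rho$,*

$$w(\tau_\varepsilon+r)=2\sqrt{\varepsilon k(r)/\alpha}+O\big(\sqrt\varepsilon\,\log(2+k(r))\big).\tag{32}$$

*Proof.* Let $t=\tau_\varepsilon+r$ with $0<r\le\rho$. Suppose that $w(t)\ge C_0\sqrt\varepsilon$, with $C_0$ large. By (21), $w\ge\sqrt\varepsilon$ on $[\tau_\varepsilon,t]$, so that $\dot G(t)>0$ and $G(t)\ge c\sqrt\varepsilon\,r^2$. We also have $G\le C\varepsilon$, $\dot G\le C\rho^3$ and $\mu\le C\rho$. Hence (23) gives $Aw(t)^2\le4\varepsilon k(r)+C\varepsilon$.

In all cases, therefore,

$$w(t)\le2\sqrt{\varepsilon/A(t)}\,\big(\sqrt{k(r)}+C\big).$$

Since $A=\alpha+O(\rho)$, this proves the upper bound in (32).

Integrate twice, using $\sqrt{k(r')}\le\sqrt{k(r)}+\sqrt{\log(r/r')}$ for $r'\le r$, and $a=O(\varepsilon^{3/2})$. This gives

$$G(\tau_\varepsilon+r)\le\sqrt{\alpha\varepsilon}\;r^2\big(\sqrt{k(r)}+C\big),\qquad\sqrt\varepsilon\le r\le\rho.$$

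Taylor's formula at $\tau_\varepsilon+\rho$, together with (20) and (22), now yields

$$w(t)=\int_r^\rho\frac{\varepsilon(r'-r)}{G(\tau_\varepsilon+r')}\,dr'+O(\sqrt\varepsilon)\ \ge\ \sqrt{\frac\varepsilon\alpha}\int_0^{k(r)}\frac{dk'}{\sqrt{k'}+C}-C\sqrt\varepsilon.$$

The last integral equals $2\sqrt{k(r)}+O(\log(2+k(r)))$. ■

For $0\le r\le\sqrt\varepsilon$, the Lipschitz bound and (27) give $w(\tau_\varepsilon+r)=d/\sqrt\alpha+O(\sqrt\varepsilon)$. We can now record the size of the slack between $\tau-\delta$ and the middle of the arc:

$$G(\tau_\varepsilon+r)\asymp\begin{cases}(b_\varepsilon^2+r^2)\,d+|r|^3&\text{if }r\le\sqrt\varepsilon,\\[2pt]\min\big\{\varepsilon,\ r^2\sqrt{\varepsilon\log(2+\rho/r)}\big\}&\text{if }r\ge\sqrt\varepsilon.\end{cases}\tag{33}$$

For $r\le0$ this follows from (31) and Step 1. For $0\le r\le\theta\rho$, with $\theta$ small and fixed, it follows by integrating the estimates on $w$ just obtained. For larger $r$ it is (22).

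### 4.4 Touch points, and proof of Theorem 1(iii)

Let $\tau$ now be a touch point. Near $\tau$, the function $\ddot G$ is uniformly Lipschitz and equals $\ddot{\bar G}+O(\varepsilon^{5/12})$. So $G$ has a unique minimizer $\tau_\varepsilon$ there, and (16) gives

$$\tau_\varepsilon-\tau=-\dot v(\tau)/\ddot{\bar G}(\tau)+O(\varepsilon)=O(\varepsilon^{5/8}).\tag{34}$$

Write $G(\tau_\varepsilon+r)=a+\frac12Wr^2+O(|r|^3)$, where now $W\asymp1$. The mass of $\eta_\varepsilon$ near $\tau$ tends to $\nu_\tau>0$, which forces $a\asymp\varepsilon^2$. Thus

$$G(\tau_\varepsilon+r)\asymp\varepsilon^2+r^2,\qquad v(\tau)=G(\tau)=O(\varepsilon^{5/4}).\tag{35}$$

The odd part of $r\mapsto1/G(\tau_\varepsilon+r)$ is $O(1/|r|)$. Integrating between the base points of the two adjacent free arcs, we obtain

$$\int(t-\tau_\varepsilon)\,d\eta_\varepsilon=O(\varepsilon),\qquad\int|t-\tau|\,d\eta_\varepsilon=O(\varepsilon^{5/8}),\qquad\int(t-\tau)^2d\eta_\varepsilon=O(\varepsilon).$$

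On this interval the mass of $\eta_\varepsilon$ is $\nu_\tau+O(\varepsilon^{5/8})$, by the bound on the slopes of $\hat s$. Also $[\hat s](\tau)=\int(\tau-t)\,d\eta_\varepsilon$. With (18) and (34) we conclude that, between the two base points,

$$[\hat s](\tau)=\nu_\tau\,\dot v(\tau)/\ddot{\bar G}(\tau)+O(\varepsilon),\qquad\|\tilde s\|_1=O(\varepsilon),\qquad\|\tilde s\|_\infty=O(\varepsilon^{5/8}).\tag{36}$$

*Proof of Theorem 1(iii).* By (16), $u_\varepsilon-\bar u=U_\sigma s+O(\varepsilon^{5/8})$, and $U_\sigma$ is Lipschitz in $t$. It is therefore enough to compare $s$ with $\sum_\tau P_\tau/\sqrt{\alpha_\tau}$.

On the free arcs, at distance at least $2h$ from $\mathcal T_a$, we have $s=O(\varepsilon^{5/8})$ by Step 3 and (36). Near an entry point, $s=w-\bar w+O(\varepsilon^{5/8})$, and there are three regions.

- On $[t_-,\tau_\varepsilon]$, (29) and (30) give $s=O(I(r_0))=o(\sqrt\varepsilon)$. By (10), $P_\tau(t-\tau)=o(\sqrt\varepsilon)$ there too.
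- On $[\tau_\varepsilon,\tau]$, Section 4.3 gives $w=d/\sqrt\alpha+O(\sqrt\varepsilon\log L)$, while $\bar w=\nu(\tau-t)+O(d^2)$.
- On $[\tau,\tau_\varepsilon+\rho]$ we have $\bar w=0$, and we apply (32). Since $\tau-\tau_\varepsilon\asymp d$, we have $k(t-\tau_\varepsilon)=\min\{L/4,\,k(t-\tau)\}+O(\log L)$.

Exit points are symmetric, and on the rest of the boundary arc $s=O(\sqrt\varepsilon)$ by (22). ■

## 5 Expansion of the state and costate

Extend the definition of $\tilde s$ by setting $\tilde s:=w$ on the boundary arcs. Seen from outside, each junction layer acts as a Dirac mass.

**Lemma 7.** *Let $\varphi$ be continuous on $[0,T]$ and smooth on the closure of each arc. Uniformly for $t$ in compact subsets of $[0,T]\setminus\mathcal T_a$,*

$$\int_0^t\varphi\,\tilde s\,dt'=\varepsilon L\sum_{\tau\in\mathcal T_a,\ \tau<t}\frac{\varphi(\tau)}{\alpha_\tau\nu_\tau}+O(\varepsilon).$$

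*Proof.* Outside any fixed neighborhood of $\mathcal T_a$ we have $\|\tilde s\|_1=O(\varepsilon)$, by (18), (36) and Lemma 5. It remains to integrate over $[\tau-\delta,\tau+\delta]$, and by symmetry we may take $\tau$ to be an entry point. We split the interval at $t_-=\tau-2h$.

By Section 4, $v(\tau)=O(d^3)$ and $\dot v(\tau)=O(d^2)$. With (16) and (6), this gives $G=\bar G\,(1+O(\varepsilon^{1/24}))$ between the base point and $t_-$. For $\tau-\delta\le t\le t_-$, formula (18) then yields

$$\tilde s(t)=\frac{3\varepsilon\,(1+O(\varepsilon^{1/24}))}{\alpha_\tau\nu_\tau(\tau-t)}+O\Big(\varepsilon\log\frac1{\tau-t}\Big).$$

Since $\log(1/h)=3L/8$,

$$\int_{\tau-\delta}^{t_-}\varphi\,\tilde s\,dt=\frac98\,\frac{\varphi(\tau)}{\alpha_\tau\nu_\tau}\,\varepsilon L+O(\varepsilon).\tag{37}$$

Next we evaluate (23) at $t_-$. By (6) and (28), both $\dot{\bar G}\mu$ and $\frac12Aw^2$ equal $2\alpha_\tau\nu_\tau^2h^2+O(\varepsilon)$ there. Also $G(t_-)\asymp h^3$, so $\psi(\Lambda G/\varepsilon)=L/8+O(1)$. Therefore

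$$\dot v(t_-)=\frac{\varepsilon L}{8\nu_\tau}+O(\varepsilon).$$

On $[t_-,\tau]$ we have $\ddot v=\alpha(t)\tilde s+O(\varepsilon^{5/8})$. On the boundary arc, $\ddot v=Aw=\alpha(t)\tilde s+O(w^2+|\xi||w|)$. Both errors are $O(\varepsilon)$ in $L^1$.

Now $v=O(\varepsilon)$ on $[t_-,\tau+\delta]$, $\dot v(\tau+\delta)=O(\varepsilon)$ by Lemma 5, and the derivative of $\varphi/\alpha$ has bounded variation. Two integrations by parts give

$$\int_{t_-}^{\tau+\delta}\varphi\,\tilde s\,dt=-\frac{\varphi(t_-)}{\alpha(t_-)}\,\dot v(t_-)+O(\varepsilon)=-\frac18\,\frac{\varphi(\tau)}{\alpha_\tau\nu_\tau}\,\varepsilon L+O(\varepsilon).$$

Adding (37) proves the lemma. ■

*Proof of Theorem 1(i) and of the unique solvability of (7).* Let $n_c$ be the number of components of the contact set. Let $\vartheta\in\mathbb R^{n+2n_c}$ list an initial value for $q$ and the coefficients of an affine function on each free arc except the last.

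For $j\in\mathbb R$, let $x^{\vartheta,j}=(y,q)$ solve $\dot x=X_xx+X_\sigma\sigma$ with $y(0)=0$, the given $q(0)$, and jumps $jX_\sigma/(\alpha_\tau\nu_\tau)$ at the points of $\mathcal T_a$. Here $\sigma$ is the given affine function on each free arc, zero on the last one, and $S_xx$ on the boundary arcs. Put $\gamma=g'(\bar y)y$. Then $\dot\gamma=(g^{(1)})'(\bar y)y$, and $\ddot\gamma=0$ on the boundary arcs.

Let $\mathcal F(\vartheta,j)\in\mathbb R^{n+2n_c}$ collect the following residuals:

- $q(T)-\nabla^2\Phi(\bar y(T))\,y(T)$;
- $\gamma$ and $\dot\gamma$ at the midpoint of each boundary arc;
- $\gamma$ and $[\sigma]-\nu_\tau\dot\gamma/\ddot{\bar G}$ at each touch point.

The map $\mathcal F$ is linear, and (7) is equivalent to $\mathcal F(\vartheta,1)=0$.

Suppose that $\mathcal F(\vartheta,0)=0$, and set $\omega=U_xx+U_\sigma\sigma$. These functions solve the linearization of (3). This means that $\gamma=\mathcal G'(\bar u)\omega$ and

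$$Q(\omega,\omega')=\int_0^T\sigma\,\frac{d^2}{dt^2}\big(\mathcal G'(\bar u)\omega'\big)\,dt\qquad\text{for all }\omega'.\tag{38}$$

Take $\omega'=\omega$ and integrate by parts on the free arcs. Only the touch points contribute:

$$Q(\omega)=-\sum[\sigma]\,\dot\gamma(\tau)=-\sum\nu_\tau\dot\gamma(\tau)^2/\ddot{\bar G}(\tau)\le0.$$

As $\gamma$ vanishes on the contact set, (A4) gives $\omega=0$. The second derivative in (38) can be any bounded function, so $\sigma=0$. It follows that $x=0$ and $\vartheta=0$. Thus $\mathcal F(\cdot,0)$ is invertible, and (7) has a unique solution, with parameter $\vartheta_1$.

Now let $\vartheta_\varepsilon$ consist of $q_\varepsilon(0)-\bar q(0)$ and the coefficients of $\hat s$. By Lemma 3, $\dot\xi=X_x\xi+X_\sigma s$ up to $O(\varepsilon^{5/4})$ in $L^1$. Moreover $s=\hat s+\tilde s$ on the free arcs, and $s=S_x\xi+\tilde s+O(\varepsilon^{5/4})$ on the boundary arcs.

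Let $\Psi$ be the fundamental matrix of the linear system whose coefficient is $X_x$ on free arcs and $X_x+X_\sigma S_x$ on boundary arcs. Variation of constants and Lemma 7, applied to the entries of $\Psi^{-1}X_\sigma$, give

$$\xi=x^{\vartheta_\varepsilon,\varepsilon L}+O(\varepsilon)\qquad\text{on compact subsets of }[0,T]\setminus\mathcal T_a.\tag{39}$$

The corresponding $\gamma,\dot\gamma$ therefore differ from $v,\dot v$ by $O(\varepsilon)$ on such sets. The terminal condition in (3), Lemma 5, (35) and (36) now show that $\mathcal F(\vartheta_\varepsilon,\varepsilon L)=O(\varepsilon)$. Hence

$$\vartheta_\varepsilon=\varepsilon L\,\vartheta_1+O(\varepsilon).$$

With (39) this proves the expansion of $x_\varepsilon$, and with (34) it proves (9). On the free arcs, the expansions of $\sigma_\varepsilon$ and $\dot\sigma_\varepsilon$ follow from (18). On the boundary arcs they follow from Lemma 5, since $\sigma_\varepsilon=S(x_\varepsilon)+w$ and $\dot\sigma_\varepsilon=DS(x_\varepsilon)+\mu$. ■

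## 6 Updating the penalty parameter

We measure the difficulty of following the path by the number of segments of a polygonal line that stays close to it. This idea comes from linear programming; see Allamigeon, Dadush, Loho, Natura and Végh [1]. In that setting, finitely many segments suffice for the entire path.

For $M>1$ and $\varepsilon_0>0$, define the following sets of slacks:

$$\mathcal N_\varepsilon:=\{G\in C([0,T]):\ G_\varepsilon/M\le G\le MG_\varepsilon\},\qquad\mathcal N:=\bigcup_{0<\varepsilon\le\varepsilon_0}\mathcal N_\varepsilon.$$

When $f$ and $g$ are affine, a straight step in the control is a straight step in the slack.

**Corollary 8.** *Assume (A1)–(A4) and that there is at least one boundary arc. Given $M>1$, let $\varepsilon_0$ be small enough, and let $0<\varepsilon'<\varepsilon\le\varepsilon_0$.*

*(a) If a segment contained in $\mathcal N$ joins $\mathcal N_\varepsilon$ to $\mathcal N_{\varepsilon'}$, then $\varepsilon'\ge(1-C/L)\,\varepsilon$, where $C$ depends on $M$.*

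*(b) If $M$ is large enough and $\varepsilon'\ge(1-1/L)\,\varepsilon$, then the segment from $G_\varepsilon$ to $G_{\varepsilon'}$ lies in $\mathcal N_\varepsilon$.*

*Consequently, as $\varepsilon\downarrow0$, a polygonal line in $\mathcal N$ from $G_{\varepsilon_0}$ to $\mathcal N_\varepsilon$ has at least $c\log^2(1/\varepsilon)$ segments. For large $M$ this order is attained.*

*Proof.* Fix an entry point $\tau$, and write $d_\varepsilon$ for $d$. By (10),

$$\tau-\tau_\varepsilon=F(\varepsilon)\,(1+o(1/L)),\qquad F(\varepsilon):=\sqrt{c_1\varepsilon(L-3\log L+c_2)},\tag{40}$$

with constants $c_1>0$ and $c_2$. Note that $F(\varepsilon)\asymp d_\varepsilon\asymp Lb_\varepsilon$.

(a) The midpoint of the segment belongs to some $\mathcal N_{\varepsilon''}$, so $G_\varepsilon+G_{\varepsilon'}\asymp G_{\varepsilon''}$. Evaluating in the middle of the arc gives $\varepsilon''\asymp\varepsilon$. Evaluating at $t^*:=\tau_{\varepsilon''}$ and using (33), we get

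$$G_\varepsilon(t^*)+G_{\varepsilon'}(t^*)=O(b_\varepsilon^2d_\varepsilon).$$

By (33) again, the bound on the first term implies $t^*=\tau_\varepsilon+O(b_\varepsilon)$.

If $r:=\tau_{\varepsilon'}-t^*$ is positive, the bound on the second term implies $r^2d_{\varepsilon'}+r^3=O(b_\varepsilon^2d_\varepsilon)$. The cubic term gives $r=o(d_\varepsilon)$, hence $d_{\varepsilon'}\asymp\tau-\tau_{\varepsilon'}\asymp d_\varepsilon$. The quadratic term then gives $r=O(b_\varepsilon)$.

In all cases $\tau_{\varepsilon'}-\tau_\varepsilon\le Cb_\varepsilon$, so that $F(\varepsilon')\ge(1-C/L)F(\varepsilon)$ by (40). Since $\varepsilon^{-1/3}F(\varepsilon)$ is increasing near zero, (a) follows.

(b) By (40), $\tau_{\varepsilon'}-\tau_\varepsilon=O(b_\varepsilon)$ at entry points, and likewise at exit points. By (9), $\tau_{\varepsilon'}-\tau_\varepsilon=O(\varepsilon)$ at touch points. Such shifts, and the replacement of $\varepsilon$ by $\varepsilon'$, change the comparison functions in (33) and (35) by bounded factors. On the rest of the free arcs both slacks are of order one. Thus $G_{\varepsilon'}\asymp G_\varepsilon$ on $[0,T]$, which proves (b).

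Finally, by (a) one segment increases $L^2$ by at most a constant. The update $\varepsilon'=(1-1/L)\varepsilon$ increases $L^2$ by at least $2$. ■

## 7 Model example

Consider the problem

$$\operatorname{Min}\ \int_0^3\big(\tfrac12u^2+y\big)\,dt-\tfrac12\dot y(3);\qquad\ddot y=u,\quad y\ge0,\quad y(0)=\tfrac18,\quad\dot y(0)=-\tfrac13.$$

Its optimality conditions are $y^{(4)}+1=\eta$, $\ddot y(3)=\frac12$ and $y^{(3)}(3)=0$, together with complementarity. The solution is

$$\bar y=\tfrac16r^3-\tfrac1{24}r^4,\qquad r=\operatorname{dist}(t,[1,2]),$$

with multiplier $\bar\eta=\mathbf 1_{[1,2]}\,dt+\delta_1+\delta_2$. Assumptions (A1)–(A4) hold, with $\alpha_\tau=\nu_\tau=\lambda_\tau=1$ at both junctions.

In (7), the position component is a cubic on each free arc and vanishes on $[1,2]$. Its derivative jumps by $1$ at $t=1$ and at $t=2$. Theorem 1 gives, away from these two points,

$$y_\varepsilon(t)=\bar y(t)+\varepsilon\log\tfrac1\varepsilon\ y_1(t)+O(\varepsilon),\qquad y_1(t)=\begin{cases}t^2(1-t)&\text{if }t<1,\\0&\text{if }1<t<2,\\t-2&\text{if }t>2.\end{cases}$$

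The penalized trajectory first comes to rest at

$$\tau_\varepsilon=1-\sqrt{\varepsilon\Big(\log\tfrac1\varepsilon-3\log\log\tfrac1\varepsilon+2\log\tfrac29-2+o(1)\Big)},$$

and $\|u_\varepsilon-\bar u\|_\infty\sim\sqrt{\varepsilon\log(1/\varepsilon)}$.

## 8 Concluding remarks

In the example of [3], the junction point and the costate move on the same scale. At a regular boundary arc of order two these scales separate. The state and costate keep the $\varepsilon\log\varepsilon$ law away from the junctions, while the ends of the arc move like $\sqrt{\varepsilon\log(1/\varepsilon)}$. Corollary 8 shows that this rules out a geometric decrease of $\varepsilon$ along straight steps in the neighborhood $\mathcal N$. Its upper bound counts segments, and does not estimate the number of Newton corrections needed to compute them.

We have treated a single constraint, a free final state and a strictly positive multiplier density. Boundary arcs on which the density vanishes, simultaneously active constraints and constraints of higher order need further work. It would also be useful to know whether a predictor that translates the junction layer according to (10) can recover a geometric decrease of the penalty parameter.
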